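# On the Sharp Limits of the $H_+$-Matrix Convergence Theorem for Two-Step Modulus-Based Matrix Splitting Iteration Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=D-B$ have positive diagonal part $D$, and let $\varrho=\rho(D^{-1}|B|)$. Li, Wang and Yin proved that for $\varrho<1$ the two-step modulus-based method for nonlinear complementarity problems converges for every pair of $H$-compatible splittings, provided that the diagonal nonlinear term has Jacobian $0\le J\le\bar J$ and the parameter matrix satisfies $\Omega\ge D+\bar J$. We show that this conclusion forces $\varrho<2$. It forces $\varrho<4$ even when it is required only for a forward sweep followed by a backward sweep. Both constants are best possible: over matrices with at most $d$ off-diagonal nonzeros per row, the suprema of $\varrho$ are $2-\Theta(d^{-1/2})$ and $4-\Theta(d^{-1/2})$. For two sweeps in the same direction, the supremum is at least $d^{1/4}/3$. We also give a symmetric positive definite example with condition number $9/7$ in which each sweep alone converges globally to the solution, while their alternation, started from zero, converges to a vector that is not a solution.

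**AMS subject classifications:** 90C33, 65F10, 15B48

**Key words:** Nonlinear complementarity problems, two-step modulus-based methods, $H$-compatible splitting, converse theorem, Perron root, Hadamard matrix.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, and let $f:\mathbb R^n\to\mathbb R^n$ be a diagonal mapping, that is, $f_i=f_i(z_i)$. Discretized free boundary problems with a source term lead to the task of finding $z$ with

$$z\ge0,\qquad w:=Az+q+f(z)\ge0,\qquad z^Tw=0. \tag{1.1}$$

Throughout, the diagonal part $D$ of $A$ is positive, $B=D-A$, and

$$\varrho(A):=\rho(D^{-1}|B|).$$

The $H_+$-matrices are exactly those with $\varrho(A)<1$.

For $f=0$, modulus-based matrix splitting methods were introduced by Bai [1], and their two-step form is due to Zhang [2]. They were carried over to (1.1) in [3,4]. Li, Wang and Yin [5, Theorem 3.1] proved that the two-step method converges globally for any two $H$-compatible splittings of an $H_+$-matrix, if the Jacobian of $f$ satisfies $0\le J\le\bar J$ and the parameter matrix satisfies $\Omega\ge D+\bar J$. Later work weakened the conditions on the parameters and splittings, or treated multisplittings, while keeping the $H_+$-assumption [6–9]; see [10] for a recent review of the linear case. The results for positive definite matrices in [1,3,4] impose norm conditions on the chosen splittings.

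The proof in [5] uses a weight vector that depends on $A$ alone, so that any splitting may be paired with any other. Its conclusion is therefore a property of the matrix, and one may ask how far this property extends beyond $H_+$-matrices. For linear systems, two related converses are classical. The condition $\varrho(A)<1$ is necessary if convergence is required under all asynchronous schedules [11], or for all matrices with the same entrywise moduli [12]. Neither result applies to one fixed matrix and a stationary two-step iteration. We know of no earlier converse in this setting.

In this paper we find the exact ceiling on $\varrho(A)$.

- The conclusion of [5, Theorem 3.1] implies $\varrho(A)<2$. When restricted to a lower triangular splitting followed by an upper triangular one, it implies $\varrho(A)<4$. For symmetric $A$, these bounds persist for every choice of $\Omega$ and $f$ (Theorem 3.2).
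- The conclusion holds on a class strictly larger than the $H_+$-matrices (Theorem 4.1). The constants 2 and 4 are sharp, and with at most $d$ off-diagonal nonzeros per row they are approached at the exact order $d^{-1/2}$ (Theorem 5.1).
- For triangular splittings of equal orientation there is no finite ceiling (Theorem 5.1). Thus the constant 4 is caused by the reversal of the sweep.

The negative results use splittings adapted to the signs of $A$. They do not assert that a particular method, such as the two-step Gauss–Seidel method, fails.

Section 2 recalls the method. Sections 3 and 4 contain the nonconvergence and convergence theorems. Section 5 gives the extremal examples, and Section 6 concludes.

## 2. Two-step modulus-based methods and three matrix classes

Let $\Omega=\operatorname{diag}(\theta_i)$ be a positive diagonal matrix and let $\gamma>0$.

**Algorithm 2.1** ([4,5]). Choose splittings $A=M_1-N_1=M_2-N_2$ and a vector $x^{(0)}$. For $k=0,1,\dots$, solve

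$$\begin{aligned}(\Omega+M_1)x^{(k+\frac12)}&=N_1x^{(k)}+(\Omega-A)|x^{(k)}|-\gamma\big(q+f(z^{(k)})\big),\\ (\Omega+M_2)x^{(k+1)}&=N_2x^{(k+\frac12)}+(\Omega-A)|x^{(k+\frac12)}|-\gamma\big(q+f(z^{(k+\frac12)})\big),\end{aligned}$$

where $z^{(s)}=(|x^{(s)}|+x^{(s)})/\gamma$.

A splitting is *$H$-compatible* if $\langle A\rangle=\langle M\rangle-|N|$, where $\langle\cdot\rangle$ is the comparison matrix. This identity makes sense whether or not $A$ is an $H$-matrix. Read entry by entry, it says that

$$M=\Lambda-T\circ B,\qquad \Lambda\ge D\ \text{diagonal},\qquad 0\le t_{ij}\le1, \tag{2.1}$$

where $\circ$ is the entrywise product. We call $(\Omega,f)$ *admissible* if $f$ is diagonal and differentiable, $0\le J\le\bar J$ for a constant diagonal matrix $\bar J$, and $\Omega\ge D+\bar J$.

**Definition 2.1.** A pair of splittings of $A$ is *convergent* if, for all admissible $(\Omega,f)$ and all $q,\gamma,x^{(0)}$, the matrices $\Omega+M_\ell$ are nonsingular and $z^{(k)}$ converges to a solution of (1.1). We write

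- $A\in\mathcal C_{\rm all}$ if every pair of $H$-compatible splittings is convergent;
- $A\in\mathcal C_{\rm opp}$ if every such pair with $M_1$ lower and $M_2$ upper triangular is convergent;
- $A\in\mathcal C_{\rm same}$ if every such pair with $M_1,M_2$ both lower or both upper triangular is convergent.

Theorem 3.1 of [5] states that $\varrho(A)<1$ implies $A\in\mathcal C_{\rm all}$.

For positive diagonal matrices $X,Y$, the substitution

$$(A,M_\ell,\Omega,q,f,x)\mapsto(XAY,\ XM_\ell Y,\ X\Omega Y,\ Xq,\ Xf(Y\,\cdot),\ Y^{-1}x)$$

preserves the iteration, admissibility, $H$-compatibility, zero patterns and $\varrho$. The choice $X=Y=D^{-1/2}$ also preserves symmetry. Moreover, $\gamma$ only rescales $x$. Hence we assume from now on that

$$D=I,\qquad A=I-B,\qquad\gamma=2.$$

Write $x_+=\max(x,0)$ entrywise, for matrices as well as vectors. Then $z=x_+$, and a half-step $x\mapsto x'$ is

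$$(\Omega+M_\ell)(x'-x)=-2R(x),\qquad R(x):=\Omega x+(A-\Omega)x_++f(x_+)+q. \tag{2.2}$$

The zeros of $R$ correspond bijectively to the solutions of (1.1), through $z=x_+$ and $x=z-\Omega^{-1}w$.

Suppose that both matrices $\Omega+M_\ell$ are nonsingular. We call $x$ a *false fixed point* if $x^{(0)}=x$ gives $x^{(1)}=x$, although $x_+$ does not solve (1.1).

## 3. Nonconvergence theorems

We first fix notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$. Define

$$\mu(B):=\max_{\tau,\sigma}\rho\big((\tau B\sigma)_+\big),\qquad \mu_0(B):=\max_\sigma\rho\big((\sigma B\sigma)_+\big),$$

with maxima over signature matrices. Note that $\mu_0\le\mu$ and $(\tau B\sigma)_+=\frac12(|B|+\tau B\sigma)$.

We use the following facts about a nonnegative matrix $K$; see [13].

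- Passing to a principal submatrix does not increase $\rho(K)$.
- If $\rho(K)>0$, some irreducible principal submatrix has spectral radius $\rho(K)$. This number is an algebraically simple eigenvalue of the submatrix, with a positive eigenvector.
- If $K\xi\ge c\xi$ for some nonzero $\xi\ge0$, then $\rho(K)\ge c$.

The first lemma says that a choice of signs always retains more than half of the Perron root.

**Lemma 3.1.** *If each row of $B$ has at most $d\ge1$ nonzero entries, then*

$$\mu(B)\ge\frac12\Big(1+\frac1{20\sqrt d}\Big)\rho(|B|). \tag{3.1}$$

*If $B\neq0$ is symmetric with zero diagonal, then $\mu_0(B)>\frac12\rho(|B|)$.*

*Proof.* For (3.1), we may suppose $\rho(|B|)>0$. Pass to a principal submatrix, and apply a positive diagonal similarity and a scalar factor, so that $P=|B|$ is irreducible and row stochastic. Let $\pi>0$ satisfy $\pi^TP=\pi^T$ and $\pi^T\mathbf 1=1$. Put

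$$\alpha:=\max_{\xi,\zeta\in[-1,1]^n}\sum_{i,j}\pi_i\xi_ib_{ij}\zeta_j=\sum_{i,j}\pi_i\tau_ib_{ij}\sigma_j,$$

where $\tau_i,\sigma_j=\pm1$ attain the maximum. For independent uniform signs $\zeta_j$, Khintchine's inequality with Szarek's constant [14] gives

$$\mathbb E\Big|\sum_jb_{ij}\zeta_j\Big|\ge\Big(\frac12\sum_jb_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt{2d}}.$$

Thus $\alpha\ge1/\sqrt{2d}$.

Keep $\sigma$ fixed and let $\lambda>\mu(B)$. For a signature matrix $s$, set

$$K_s=(sB\sigma)_+,\qquad v_s=(\lambda I-K_s)^{-1}\mathbf 1>0.$$

Choose $s$ to maximize $\mathbf 1^Tv_s$, and write $v=v_s$. Then choose $s'$ with $s'B\sigma v=|B\sigma v|$. We have

$$v_{s'}-v=(\lambda I-K_{s'})^{-1}(K_{s'}-K_s)v\ge0.$$

Maximality forces $v_{s'}=v$. Hence $K_{s'}v\le\lambda v$, that is,

$$Pv+|B\sigma v|\le2\lambda v. \tag{3.2}$$

Put

$$y_{ij}=\log(v_j/v_i),\qquad \phi(y)=e^y-1-y,\qquad \mathcal E=\sum_{i,j}\pi_ip_{ij}\phi(y_{ij}).$$

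Stationarity of $\pi$ gives $\sum\pi_ip_{ij}y_{ij}=0$. Multiply row $i$ of (3.2) by $\pi_i/v_i$, use $|B\sigma v|\ge\frac17\tau B\sigma v$, and sum over $i$. This yields

$$2\lambda\ge1+\mathcal E+\frac17\sum_{i,j}\pi_i\tau_ib_{ij}\sigma_j\,e^{y_{ij}}. \tag{3.3}$$

We have $\phi(y)\ge y^2/(2+|y|)$. This is clear for $y\ge0$. For $y=-u<0$ it is equivalent to $(2+u)e^{-u}-2+u\ge0$, whose left side vanishes at 0 and is nondecreasing. Considering $|y|\le1$ and $|y|\ge1$ separately, we get

$$\big|y-\tfrac14\sin4y\big|\le\min\big(2y^2,\ |y|+\tfrac14\big)\le\frac{6y^2}{2+|y|}\le6\phi(y).$$

Therefore $|e^y-1-\frac14\sin4y|\le7\phi(y)$.

By the subtraction formula for the sine, $\sin4y_{ij}$ is a difference of two products $\xi_i\zeta_j$ with all factors in $[-1,1]$. The definition of $\alpha$ then gives

$$\Big|\sum_{i,j}\pi_i\tau_ib_{ij}\sigma_j\sin4y_{ij}\Big|\le2\alpha.$$

Consequently, the sum in (3.3) is at least $\alpha-\alpha/2-7\mathcal E$, and

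$$2\lambda\ge1+\frac\alpha{14}\ge1+\frac1{20\sqrt d}.$$

Letting $\lambda\downarrow\mu(B)$ proves (3.1).

For symmetric $B\ne0$, take a unit vector $u\ge0$ with $u^T|B|u=\rho(|B|)>0$. The function

$$\sigma\mapsto u^T\sigma B\sigma u=2\sum_{i<j}u_iu_jb_{ij}\sigma_i\sigma_j$$

has mean zero and a nonzero coefficient. It is therefore positive for some $\sigma$. For that $\sigma$,

$$\rho\big((\sigma B\sigma)_+\big)\ge u^T(\sigma B\sigma)_+u>\tfrac12\rho(|B|).\qquad\square$$

**Remark 3.1.** The bound on $\alpha$ is the classical argument for the Gale–Berlekamp switching game [15]. The derivation of (3.2) is Howard's policy improvement [16], and averaging against $\pi$ is a device used in [17]. The additional step is the sine approximation, which turns the bilinear bound into a spectral bound without symmetry. The quantity $\mu$ resembles Rump's sign-real spectral radius [18], in which signs are changed but no entries are discarded.

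We now show that $\mu(B)=1$ is the threshold for false fixed points of each individual matrix. Call a pair of $H$-compatible splittings *of type $\kappa=1$* if $M_1=M_2$, and *of type $\kappa=\frac12$* if $M_1$ is lower and $M_2$ is upper triangular.

**Theorem 3.1.** *Let $\kappa\in\{1,\frac12\}$, and assume one of the following:*

*(a) $\kappa\mu(B)>1$, $\Omega\ge I$ and $f(z)=(\Omega-I)z$;*

*(b) $\kappa\mu_0(B)>1$, $\Omega$ is any positive diagonal matrix, and $f$ is any diagonal mapping.*

*Then Algorithm 2.1 has a false fixed point for some pair of type $\kappa$ and some $q$.*

*Conversely, if $\mu(B)<1$, there is no false fixed point for any pair of $H$-compatible splittings, any admissible $(\Omega,f)$ and any $q$.*

*Proof.* **The splittings.** Let $K=(\tau B\sigma)_+$ attain $\mu(B)$ in case (a). In case (b), let it attain $\mu_0(B)$, with $\tau=\sigma$. Put $\nu_0=\kappa\rho(K)>1$, and let $\mathcal I$ index an irreducible principal submatrix of $K$ with spectral radius $\rho(K)$.

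Set $t_{ij}=1$ if $i,j\in\mathcal I$ and $\tau_ib_{ij}\tau_j>0$, and $t_{ij}=0$ otherwise. Let $S_0$ be diagonal, with $j$th entry $\kappa$ if $j\in\mathcal I$ and $\sigma_j\ne\tau_j$, and zero otherwise. Consider

$$G_0=\kappa\,T\circ B-BS_0.$$

Its columns outside $\mathcal I$ vanish. Checking the cases $\sigma_j=\pm\tau_j$ shows that its principal submatrix on $\mathcal I$ equals that of $\kappa\tau K\tau$. Thus $\nu_0$ is an algebraically simple eigenvalue of $G_0$, and its eigenvector $\delta^0$ has no zero entry in $\mathcal I$.

Define $M_\ell(\nu)=\nu I-B_\ell$ as follows. If $\kappa=1$, take $B_1=B_2=T\circ B$. If $\kappa=\frac12$, take the lower and upper triangular parts of $T\circ B$. For $\nu\ge1$ this is a pair of type $\kappa$, and

$$\tfrac12\big(M_1(\nu)+M_2(\nu)\big)=\nu I-\kappa\,T\circ B. \tag{3.4}$$

The matrices $\Omega+M_\ell(\nu_0)$ are nonsingular. This is clear for $\kappa=\frac12$. For $\kappa=1$, a null vector $\xi=s|\xi|\neq0$, with $s$ a signature matrix, would give $(\Omega+\nu_0I)|\xi|\le(sBs)_+|\xi|$. This contradicts $\nu_0\ge\mu_0(B)$.

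Since $\Omega+M_1(\nu_0)$ is block diagonal with respect to $\mathcal I$, there is an index $j\in\mathcal I$ with $[(\Omega+M_1(\nu_0))\delta^0]_j\neq0$.

**A perturbation.** Let $e_j$ be the $j$th unit vector. Put $S=S_0$ if $(S_0)_{jj}>0$, and $S=S_0+\varepsilon e_je_j^T$ otherwise, where $0<\varepsilon<1$. Write $S=\operatorname{diag}(s_i)$, and set

$$\hat J=\operatorname{diag}\big(f_i(1)-f_i(0)\big),\qquad G=\kappa\,T\circ B-(B+\Omega-I-\hat J)S.$$

In both cases $(\Omega-I-\hat J)S_0=0$, so $G\to G_0$ as $\varepsilon\to0$. A simple real eigenvalue and its eigenvector vary continuously and remain real under small real perturbations. For small $\varepsilon$ we therefore have $G\delta=\nu\delta$ with real $\nu>1$ and real $\delta$. Moreover, with $M_\ell=M_\ell(\nu)$, both $\Omega+M_\ell$ are nonsingular, and

$$\delta_j\ne0,\qquad[(\Omega+M_1)\delta]_j\ne0. \tag{3.5}$$

Scale $\delta$ so that $s_j\delta_j=-1$.

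**The fixed point.** Define $x,y$ by

$$y-x=\delta,\qquad\max(x_i,y_i)=s_i|\delta_i|.$$

Since $0\le s_i\le1$, we have $\min(x_i,y_i)\le0$. Thus $y_+-x_+=S\delta$ and $x_j=1$. We also have $f(y_+)-f(x_+)=\hat JS\delta$. In case (a) this follows from linearity. In case (b) it follows from $x_+=e_j$ and $y_+=0$. By (2.2) and (3.4),

$$R(y)-R(x)=\Omega\delta-(B+\Omega-I-\hat J)S\delta=\Omega\delta+\tfrac12(M_1+M_2)\delta.$$

Choose $q$ so that $R(x)=-\frac12(\Omega+M_1)\delta$. Then $R(y)=\frac12(\Omega+M_2)\delta$, and the two half-steps send $x$ to $y$ and $y$ to $x$. At $z=x_+$ we have $z_j=1$ and, by (3.5), $w_j=R_j(x)\neq0$. Hence $x$ is a false fixed point.

**The converse.** Let the two half-steps send $x$ to $y$ and back, and put $\delta=y-x$. If $\delta=0$, then $R(x)=0$ and $x_+$ is a solution. Suppose that $\delta\ne0$. There are diagonal matrices $0\le S\le I$ and $0\le\hat J\le\Omega-I$ such that

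$$y_+-x_+=S\delta,\qquad f(y_+)-f(x_+)=\hat JS\delta.$$

Write $\frac12(M_1+M_2)=\Lambda-T\circ B$ as in (2.1). Subtracting the two half-steps gives

$$(\Gamma-T\circ B+BS)\delta=0,\qquad\Gamma:=\Lambda+(\Omega-I-\hat J)S\ge I.$$

With $\Gamma$ held fixed, $\det(\Gamma-T\circ B+BS')$ is affine in each entry of the diagonal matrix $S'$. It is therefore nonpositive for some $S'$ with diagonal entries in $\{0,1\}$. By continuity, there are $c\ge0$ and $\xi\neq0$ with

$$(\Gamma+cI)\xi=(T\circ B-BS')\xi.$$

Choose a signature matrix $\tau$ with $\tau\xi=|\xi|$, and put $\sigma=(I-2S')\tau$. Then $|\xi|\le(\tau B\sigma)_+|\xi|$, so $\mu(B)\ge1$. $\square$

Combining Lemma 3.1 with Theorem 3.1 gives the converse to the theorem of [5].

**Theorem 3.2.** *Let $A$ have positive diagonal and at most $d\ge1$ off-diagonal nonzeros per row. Then*

$$A\in\mathcal C_{\rm all}\ \Longrightarrow\ \varrho(A)\le\frac2{1+\frac1{20\sqrt d}},\qquad A\in\mathcal C_{\rm opp}\ \Longrightarrow\ \varrho(A)\le\frac4{1+\frac1{20\sqrt d}}.$$

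*Above these bounds, a false fixed point occurs already for $f=0$ and $\Omega=D$, with a suitable $q$ and a pair of type $1$ or $\frac12$, respectively.*

*If $A$ is symmetric and $\varrho(A)\ge2$ (respectively, $\varrho(A)\ge4$), then for every positive diagonal $\Omega$ and every diagonal $f$, some pair of type $1$ (respectively, $\frac12$) and some $q$ give a false fixed point.*

**Remark 3.2.** If $\tau B\sigma\ge0$ for some signature matrices, then $\mu(B)=\varrho(A)$. This covers $Z$-matrices and nonnegative matrices $A$. It also covers all tridiagonal matrices, since the bipartite row–column graph of $B$ is then a forest. For each such matrix, the hypothesis of [5, Theorem 3.1] is necessary, apart from the boundary case $\varrho(A)=1$. A substantial extension must therefore use cancellation among the entries of $B$.

## 4. Convergence theorems without an $H_+$-matrix

To retain cancellation, we estimate sums of squared errors over the whole iteration, as in the small-gain method of control theory [19].

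Let $(\Omega,f)$ be admissible, and suppose that $\|B\|<1$. Write $R(x)=h(x)-Bx_++q$, where

$$h(x)=\Omega(x-x_+)+x_++f(x_+).$$

The difference quotients of $h_i$ lie in $[1,\theta_i]$. Hence $x\mapsto h^{-1}(Bx_+-q)$ is a contraction. Thus $R$ has a unique zero $x^*$, and $x^*_+$ is the unique solution of (1.1).

Let $M_\ell=\Lambda_\ell-B_\ell$ with $B_\ell=T_\ell\circ B$, as in (2.1). Assume that both $\Omega+M_\ell$ are nonsingular, and put $C_\ell=\Omega+\Lambda_\ell\ge\Omega+I$. For $t=0,1,\dots$, set

$$e^t=x^{(t/2)}-x^*,\qquad p^t=x^{(t/2)}_+-x^*_+.$$

Then $|p^t|\le|e^t|$, and $h(x^{(t/2)})-h(x^*)=F_te^t$ for a diagonal matrix $I\le F_t\le\Omega$. Equation (2.2) becomes

$$C_\ell(e^{t+1}-e^t)+2F_te^t=u^t,\qquad u^t:=2Bp^t+B_\ell(e^{t+1}-e^t), \tag{4.1}$$

with $\ell=1$ for even $t$ and $\ell=2$ for odd $t$.

Fix an integer $N\ge0$. For a sequence of vectors $y^k$, let $[y^k]$ be the vector with entries $\big(\sum_{k=0}^N|y^k_i|^2\big)^{1/2}$. For any fixed matrix $X$,

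$$[Xy^k]\le|X|\,[y^k],\qquad\big\|[Xy^k]\big\|\le\|X\|\,\big\|[y^k]\big\|. \tag{4.2}$$

Let $a_1$ have entries $\big(\sum_{k=0}^{N+1}|e_i^{2k}|^2\big)^{1/2}$, and define

$$\begin{aligned}a_2&=[e^{2k+1}],& m&=\max(a_1,a_2),\\ g_1&=[u^{2k}],& g_2&=[u^{2k+1}]+C_2|e^0|,\\ \Delta_1&=[e^{2k+1}-e^{2k}],&\Delta_2&=[e^{2k+2}-e^{2k+1}].\end{aligned}$$

**Lemma 4.1.** *Componentwise,*

$$m\le\tfrac12\max(g_1,g_2),\qquad\Delta_1\le g_1+\tfrac12g_2,\qquad\Delta_2\le\tfrac12g_1+g_2.$$

*Proof.* Fix a component and omit its index, so that $c_\ell\ge\theta+1\ge2$. Since $|C_\ell-2F_t|\le C_\ell-2I$, equation (4.1) gives

$$c_1a_2\le(c_1-2)a_1+g_1,\qquad c_2a_1\le(c_2-2)a_2+g_2.$$

If $a_2\ge a_1$, the first inequality gives $2a_2\le g_1$. Otherwise the second gives $2a_1\le g_2$. This proves the bound on $m$.

Eliminating $a_2$ yields

$$2a_1\le\frac{(c_2-2)g_1+c_1g_2}{c_1+c_2-2}\le g_1+\frac{c_1}{2\theta}g_2.$$

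Using (4.1) again,

$$c_1\Delta_1\le g_1+2\theta a_1\le(1+\theta)g_1+\tfrac12c_1g_2\le c_1\big(g_1+\tfrac12g_2\big).$$

Exchanging the indices gives the bound on $\Delta_2$. $\square$

Put $\epsilon_0=\|C_2\|\|e^0\|$. To prove convergence, it suffices to bound $\|m\|$ by a multiple of $\epsilon_0$, with a factor independent of $N$ and $x^{(0)}$. Indeed, restarting at $x^{(k)}$ and letting $N\to\infty$ then gives

$$\Sigma_k:=\sum_{i\ge k}\|e^{2i}\|^2\le c\,\|e^{2k}\|^2$$

for a constant $c>1$. Hence $\Sigma_{k+1}\le(1-1/c)\Sigma_k$, and the convergence is R-linear.

**Theorem 4.1.** *Let $A=I-B$ have unit diagonal. If some real matrix $E$ satisfies*

$$\big\|\,|B|+|B-E|\,\big\|+\sqrt2\,\|E\|<2, \tag{4.3}$$

*then $A\in\mathcal C_{\rm all}$, the solution is unique, and the convergence is R-linear. In particular, this holds if*

$$\|\,|B|\,\|+\sqrt2\,\|B\|<2.$$

*Proof.* Writing $2B=B+(B-E)+E$ shows that $\|B\|<1$. Also $\|B_\ell\|\le\|\,|B|\,\|<2$ and $C_\ell\ge2I$, so $\Omega+M_\ell=C_\ell-B_\ell$ is nonsingular.

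The vector $r^t:=2p^t-e^t=|x^{(t/2)}|-|x^*|$ satisfies $|r^t|\le|e^t|$, and

$$u^t=B_\ell e^{t+1}+(B-B_\ell)e^t+(B-E)r^t+Er^t.$$

Since $|B_\ell|+|B-B_\ell|=|B|$, Lemma 4.1 and (4.2) give

$$2m\le(|B|+|B-E|)m+\max\big([Er^{2k}],[Er^{2k+1}]\big)+C_2|e^0|.$$

Each of the two vectors under the maximum has norm at most $\|E\|\|m\|$. Therefore

$$2\|m\|\le\Big(\big\|\,|B|+|B-E|\,\big\|+\sqrt2\,\|E\|\Big)\|m\|+\epsilon_0,$$

and (4.3) gives the required bound. The last assertion is the case $E=B$. $\square$

**Remark 4.1.** By Section 2, it suffices to verify (4.3) after a positive diagonal similarity. If $\varrho(A)<\lambda<1$, choose $u,v>0$ with $|B|u\le\lambda u$ and $|B|^Tv\le\lambda v$. For $X=\operatorname{diag}(\sqrt{v_i/u_i})$, Schur's test gives $\|X|B|X^{-1}\|\le\lambda$. Thus the case $E=0$ contains Theorem 3.1 of [5].

For triangular splittings we consider matrices in red–black order:

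$$B=\begin{pmatrix}0&B_{rb}\\B_{br}&0\end{pmatrix}. \tag{4.4}$$

**Theorem 4.2.** *Let $A=I-B$ with $B$ as in (4.4), and put $\beta=\|\,|B|\,\|$ and $\eta=\|B\|$.*

*(i) If $\beta+13\eta<4$, then $A\in\mathcal C_{\rm opp}$.*

*(ii) If $\eta(\beta+3\eta)<1$, then $A\in\mathcal C_{\rm same}$.*

*In both cases the solution is unique and the convergence is R-linear.*

*Proof.* Either hypothesis gives $\eta<1$, and the triangular matrices $\Omega+M_\ell$ are nonsingular. Since $|B_\ell-\frac12B|\le\frac12|B|$,

$$\|B_\ell\|\le\chi:=\tfrac12(\beta+\eta).$$

Superscripts $r$ and $b$ denote the two blocks of a vector.

(i) The red rows of $B_1$ and the black rows of $B_2$ vanish. Set

$$V=\begin{pmatrix}g_2^r\\g_1^b\end{pmatrix},\qquad W=\begin{pmatrix}g_1^r\\g_2^b\end{pmatrix},\qquad Y=\begin{pmatrix}\Delta_1^r\\\Delta_2^b\end{pmatrix},\qquad Z=W+\tfrac12V.$$

Lemma 4.1 gives $m\le Z$ and $Y\le Z$. The term $B_\ell(e^{t+1}-e^t)$ of (4.1) does not contribute to $W$. Its contribution to $V$ involves only the increments recorded in $Y$. Applying (4.2) to each block, we obtain

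$$\|W\|\le2\eta\|m\|+\epsilon_0,\qquad\|V\|\le2\eta\|m\|+\chi\|Y\|+\epsilon_0.$$

Hence

$$\|Z\|\le\big(3\eta+\tfrac12\chi\big)\|Z\|+\tfrac32\epsilon_0=\frac{\beta+13\eta}4\|Z\|+\tfrac32\epsilon_0.$$

This bounds $\|Z\|$, and therefore $\|m\|$.

(ii) Suppose that both $M_\ell$ are lower triangular; the other case follows by exchanging the colours. The red rows of both $B_\ell$ vanish, and $\Delta_\ell\le2m$. Thus, for $\ell=1,2$,

$$\|g_\ell^r\|\le2\eta\|m^b\|+\epsilon_0,\qquad\|g_\ell^b\|\le2(\eta+\chi)\|m^r\|+\epsilon_0.$$

By Lemma 4.1,

$$\|m^r\|\le\sqrt2\,\eta\|m^b\|+\epsilon_0,\qquad\|m^b\|\le\sqrt2\,(\eta+\chi)\|m^r\|+\epsilon_0.$$

The product of the two coefficients is $\eta(\beta+3\eta)<1$, which gives the required bound on $\|m\|$. $\square$

## 5. Extremal examples

The examples below show that the bounds of Section 3 are asymptotically attained. All values come from closed formulas.

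**Example 5.1.** Let $d=4^k$ with $k\ge0$, and let $Q$ be the $k$th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. This is a regular Hadamard matrix: it is symmetric with entries $\pm1$, and

$$Q^2=dI,\qquad Q\mathbf 1=\sqrt d\,\mathbf 1.$$

For $\varrho>0$, take

$$A=I-B,\qquad B=\frac\varrho d\begin{pmatrix}0&Q\\Q&0\end{pmatrix}. \tag{5.1}$$

Then $\varrho(A)=\|\,|B|\,\|=\varrho$ and $\|B\|=\varrho/\sqrt d$. Theorems 4.1 and 4.2 give

$$\begin{aligned}A&\in\mathcal C_{\rm all}&&\text{if }\ \varrho<2/(1+\sqrt{2/d}),\\ A&\in\mathcal C_{\rm opp}&&\text{if }\ \varrho<4/(1+13/\sqrt d),\\ A&\in\mathcal C_{\rm same}&&\text{if }\ \varrho^2<d/(\sqrt d+3).\end{aligned} \tag{5.2}$$

All row sums of $B_+$ equal $\frac\varrho2(1+1/\sqrt d)$, which is therefore a lower bound for $\mu_0(B)$. By Theorem 3.1, $A\notin\mathcal C_{\rm all}$ if $\varrho>2/(1+1/\sqrt d)$, and $A\notin\mathcal C_{\rm opp}$ if $\varrho>4/(1+1/\sqrt d)$. Table 1 lists these bounds.

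Table 1: Membership of the matrix (5.1), with bounds rounded to the safe side.

| $d$ | in $\mathcal C_{\rm all}$ for $\varrho\le$ | not in $\mathcal C_{\rm all}$ for $\varrho\ge$ | in $\mathcal C_{\rm opp}$ for $\varrho\le$ | not in $\mathcal C_{\rm opp}$ for $\varrho\ge$ | in $\mathcal C_{\rm same}$ for $\varrho\le$ |
|---|---|---|---|---|---|
| 256 | 1.837 | 1.883 | 2.206 | 3.765 | 3.670 |
| 1024 | 1.915 | 1.940 | 2.844 | 3.879 | 5.408 |
| 4096 | 1.956 | 1.970 | 3.324 | 3.939 | 7.818 |
| 65536 | 1.989 | 1.993 | 3.806 | 3.985 | 15.907 |

Let $r_{\rm all}(d)$, $r_{\rm opp}(d)$ and $r_{\rm same}(d)$ be the suprema of $\varrho(A)$ over the matrices, of any order, that lie in the corresponding class and have at most $d$ off-diagonal nonzeros per row.

**Theorem 5.1.** *For every integer $d\ge1$,*

$$\frac2{1+\frac3{\sqrt d}}\le r_{\rm all}(d)\le\frac2{1+\frac1{20\sqrt d}},\qquad \frac4{1+\frac{26}{\sqrt d}}\le r_{\rm opp}(d)\le\frac4{1+\frac1{20\sqrt d}},$$

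*and $r_{\rm same}(d)\ge d^{1/4}/3$. In particular, the suprema of $\varrho$ over $\mathcal C_{\rm all}$, $\mathcal C_{\rm opp}$ and $\mathcal C_{\rm same}$ are $2$, $4$ and $+\infty$, and none is attained. The same bounds hold if only symmetric positive definite matrices are allowed.*

*Proof.* The upper bounds are Theorem 3.2. For the lower bounds, apply (5.2) with the power $d'$ of 4 that satisfies $d/4<d'\le d$. We have $\sqrt{d'}>\sqrt d/2$, and

$$\frac{d'}{\sqrt{d'}+3}\ge\frac{\sqrt{d'}}4>\frac{\sqrt d}8.$$

The matrices covered by (5.2) are symmetric with $\|B\|<1$, so they are positive definite. $\square$

The constants 2 and 4 are also the thresholds for typical sign patterns when the entries are small.

**Example 5.2.** Let $P_n$, $n\to\infty$, be symmetric nonnegative matrices of order $n$ with zero diagonal and a fixed spectral radius $\varrho>0$. Assume that $v_n:=\max_i\sum_j(P_n)_{ij}^2$ satisfies $v_n\log n\to0$. Form a symmetric matrix $B_n$ by giving the entries above the diagonal independent uniform signs, and put $A_n=I-B_n$.

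For symmetric $n\times n$ matrices $X_k$ and independent uniform signs $\varepsilon_k$, one has [20]

$$\mathbb P\Big(\big\|\textstyle\sum_k\varepsilon_kX_k\big\|\ge t\Big)\le2n\,e^{-t^2/(2v)},\qquad v=\big\|\textstyle\sum_kX_k^2\big\|.$$

With one summand for each pair $i<j$, we get $v=v_n$. Hence $\|B_n\|\to0$ in probability.

By Theorems 4.1 and 3.2, the probability that $A_n\in\mathcal C_{\rm all}$ tends to 1 if $\varrho<2$, and equals 0 if $\varrho\ge2$. If $P_n$ has the form (4.4), Theorems 4.2 and 3.2 give the same statement for $\mathcal C_{\rm opp}$ with threshold 4.

Finally, a false fixed point can attract the iteration from the zero initial vector.

**Example 5.3.** Take $d=1024$ and $\varrho=4$ in (5.1). The eigenvalues of $A$ are $7/8$ and $9/8$. Let $f=0$, $\Omega=D=I$, and

$$M_1=\begin{pmatrix}I&0\\-\frac1{256}Q_+&I\end{pmatrix},\qquad M_2=M_1^T,\qquad q=\begin{pmatrix}\frac{25}8\mathbf 1\\-\mathbf 1\end{pmatrix}.$$

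Both splittings are $H$-compatible. The unique solution is $z^*=(0,\mathbf 1)$, with $w^*=(3\cdot\mathbf 1,0)$. Since $16<1024/35$, we have $A\in\mathcal C_{\rm same}$. Thus the iteration with $M_1$ alone, or with $M_2$ alone, converges to $z^*$ from every initial vector.

Now alternate the two splittings. Since $Q\mathbf 1=32\cdot\mathbf 1$ and $Q_+\mathbf 1=528\cdot\mathbf 1$, vectors that are constant on each block remain so. In terms of the block values, one iteration $(r,b)\mapsto(\tilde r,\tilde b)\mapsto(r',b')$ is

$$\begin{aligned}\tilde r&=\tfrac18b_+-\tfrac{25}8,&\tilde b&=\tfrac18r_++1+\tfrac{33}{32}(\tilde r-r),\\ b'&=\tfrac18\tilde r_++1,& r'&=\tfrac18\tilde b_+-\tfrac{25}8+\tfrac{33}{32}(b'-\tilde b).\end{aligned}$$

The first iteration sends $(0,0)$ to $(1625/8192,\,1)$. For $r>0$ and $b=1$,

$$\tilde r=-3,\qquad\tilde b=-\frac{67+29r}{32},\qquad b'=1,\qquad r'=\frac{67+957r}{1024}.$$

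Hence, from $x^{(0)}=0$, the sequence $z^{(k)}$ converges linearly to $(\mathbf 1,\mathbf 1)\ne z^*$.

This limit is attracting in all of $\mathbb R^{2048}$. Near $x=(\mathbf 1,\mathbf 1)$, the iterate is positive and the half-iterate is negative, so the iteration map is affine. Its black output is constant. The derivative of its red output with respect to its red input is

$$512^{-2}\,Q_+(Q_+-2Q).$$

Since $Q_+=\frac12(\mathbf 1\mathbf 1^T+Q)$, this matrix has eigenvalue $957/1024$ on $\mathbf 1$ and eigenvalue $-3/1024$ on $\mathbf 1^\perp$.

## 6. Conclusions

The convergence theorem of [5] extends beyond $H_+$-matrices, and the exact ceiling for $\rho(D^{-1}|B|)$ is 2. If only a forward and a backward $H$-compatible sweep are combined, the ceiling is 4. With at most $d$ off-diagonal nonzeros per row, both ceilings are approached at the order $d^{-1/2}$. For sweeps in one direction there is no finite ceiling, and reversing the second sweep can turn a globally convergent method into one that converges to a wrong answer. The best constants in the $d^{-1/2}$ terms and the exact growth of $r_{\rm same}(d)$ are not determined here.
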